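# The order of convergence of spectral gradient steps based on a modified secant equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified secant equations use function values to gain one order of accuracy in estimating curvature. We ask what this gain is worth in order of convergence for the spectral gradient iteration with unit steps. We work near a nondegenerate minimizer of a $C^4$ function whose Hessian there has exactly two distinct eigenvalues. Apart from sequences that tend to a balanced zigzag, the modified secant quotient gives R-order at least $2^{1/3}\approx1.260$. In two variables, a new weight on the same function value term raises this bound to $2^{2/5}\approx1.320$ without extra evaluations. Both bounds hold for a set of starting points of density one at the minimizer, and both are attained on cubic polynomials. The customary nonnegativity safeguard forfeits these guarantees: on a cubic in two variables it gives order at most $5/4$ from an open set of starting points.

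*Keywords:* Spectral gradient methods; Modified secant equation; R-order; Local convergence

## 1. Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is smooth. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. A spectral gradient method replaces the Hessian by a scalar $\delta_k$ and sets

$$x_{k+1}=x_k-\frac1{\delta_k}g_k.\tag{1.2}$$

The classical choice, due to Barzilai and Borwein [1], is

$$\delta_k^{\rm BB}=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}}.$$

We measure the speed of a convergent sequence by its R-order, $\liminf_{k\to\infty}\big|\log\|g_k\|\big|^{1/k}$.

On strictly convex quadratics the classical method converges R-linearly [2,3]. In two variables its R-order is $\sqrt2$, apart from exceptional starts [1,4]. For $n\ge4$, Li, Jiang and Hong [5] found open families of quadratics and starting points without superlinear convergence. For nonquadratic functions, Yang and Yuan [6] determined the sharp worst-case local linear factor.

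A second line of work improves the curvature estimate by means of function values. Zhang, Deng and Chen [7] and Zhang and Xu [8] derived a modified secant equation whose error is one order smaller. The corresponding spectral quotient was introduced by Dai, Yuan and Yuan [9]; see also [10]. Babaie-Kafaki et al. [11] retained only the positive part of the function value term, and Livieris and Pintelas [12] used the resulting quotient to scale a class of conjugate gradient methods. The case for these quotients rests on their higher accuracy. However, we know of no result that turns this accuracy into an order of convergence on nonquadratic functions of more than one variable.

This leads to our question: *what order of convergence does the function value term in the quotient of [12] provide, and how does the answer depend on its weight and its safeguard?* A line search can undo any scaling of the direction. We therefore isolate the quotient and study (1.2), which is the iteration of [12] with a unit step and without the conjugate term.

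For $C^4$ functions of two variables, near a minimizer with two distinct positive Hessian eigenvalues, we obtain the following answer.

- Without the safeguard and with the usual weight, the R-order is at least $2^{1/3}$, and this is sharp. The bound holds for any $n$ if the Hessian has exactly two distinct eigenvalues.
- Without the safeguard and with the weight $-g_{k-1}^Ts_{k-1}/s_{k-1}^Ty_{k-1}$, the R-order is at least $2^{2/5}$, and this is sharp.
- With the safeguard, whatever the weight, there is an example of R-order at most $5/4<2^{1/3}$.

The two lower bounds apply to every sequence converging to the minimizer, except those that tend to the balanced zigzag already known for quadratics [4]. Our starting point is the logarithmic recurrence of [1,4]. For nonquadratic functions, higher order terms repeatedly override this recurrence and may cancel one another. We handle this with potentials that grow whatever cancellations occur.

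Section 2 defines the quotients and Section 3 proves the lower bounds. Section 4 contains the three examples, and Section 5 gives conclusions and open questions.

## 2. Modified spectral gradient methods

The modified secant equation of [7,8] replaces $y_{k-1}$ by

$$z_{k-1}=y_{k-1}+\frac{\theta_{k-1}}{s_{k-1}^Tu}u,\qquad \theta_{k-1}=6(f_{k-1}-f_k)+3(g_k+g_{k-1})^Ts_{k-1},$$

where $s_{k-1}^Tu\ne0$. The quotient $s_{k-1}^Tz_{k-1}/\|s_{k-1}\|^2$ does not depend on $u$. This quotient and its safeguarded version [12] are

$$\delta_k^{\rm M}=\frac{s_{k-1}^Ty_{k-1}+\theta_{k-1}}{\|s_{k-1}\|^2},\qquad \tilde\delta_k=\frac{s_{k-1}^Ty_{k-1}+\rho_{k-1}\max\{\theta_{k-1},0\}}{\|s_{k-1}\|^2}.\tag{2.1}$$

In [11,12] the weight $\rho_{k-1}$ is $1$ for $\|s_{k-1}\|\le1$ and $0$ otherwise.

Let $\psi(t)=f(x_{k-1}+ts_{k-1})$. Integration by parts gives

$$s_{k-1}^Ty_{k-1}+\theta_{k-1}=\int_0^1(6t-2)\psi''(t)\,dt,\qquad \theta_{k-1}=\int_0^13t(1-t)\psi'''(t)\,dt.\tag{2.2}$$

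If $\psi$ is cubic, these equal $\psi''(1)$ and $\psi'''/2$. Thus $\delta_k^{\rm BB}$ estimates the curvature at the middle of the last step, and $\delta^{\rm M}_k$ estimates it at $x_k$.

The curvature that governs $g_{k+1}$ is the one at the middle of the *next* step. The projection of that step on the last search line is approximately $ts_{k-1}$, with $t=-g_k^Ts_{k-1}/s_{k-1}^Ty_{k-1}$. For cubic $\psi$ we have $\psi''(1+t/2)=s_{k-1}^Ty_{k-1}+(1+t)\theta_{k-1}$. We therefore propose the extrapolated quotient

$$\delta_k^{\rm E}=\frac{s_{k-1}^Ty_{k-1}+\rho^{\rm E}_{k-1}\theta_{k-1}}{\|s_{k-1}\|^2},\qquad \rho^{\rm E}_{k-1}=-\frac{g_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}.\tag{2.3}$$

In one variable this is the idea of Halley's method, with interpolated derivatives.

**Algorithm 2.1.**

Step 1: Select $x_0$, $\delta_0>0$ and one of the rules M and E. Put $k=0$.

Step 2: Stop if $g_k=0$.

Step 3: Compute $x_{k+1}$ from (1.2).

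Step 4: Put $\delta_{k+1}=\delta^{\rm M}_{k+1}$ or $\delta_{k+1}=\delta^{\rm E}_{k+1}$, according to the rule.

Step 5: Increase $k$ by one and return to Step 2.

**Remarks.** On quadratics all of these quotients equal $\delta_k^{\rm BB}$. The safeguard in (2.1) keeps the quotient positive when $s_{k-1}^Ty_{k-1}>0$. In the spirit of [8], this can also be achieved by using $\max\{\delta_k,\delta_k^{\rm BB}/2\}$. That safeguard is inactive near a nondegenerate minimizer, so it does not affect the local results below. Wu, Wang and Zhang [13] retain negative function value terms in another way, through a modified line search.

## 3. Convergence analysis

**Assumption 1.** The function $f$ is $C^4$ near $x_*$, and $\nabla f(x_*)=0$.

**Assumption 2.** The matrix $H=\nabla^2f(x_*)$ has exactly two distinct eigenvalues, $0<\lambda_1<\lambda_2$.

Both assumptions are in force throughout this section. Let $a_k$ and $b_k$ be the components of $g_k$ in the eigenspaces of $\lambda_1$ and $\lambda_2$, and put

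$$\Delta=\lambda_2-\lambda_1,\qquad r_k=\|g_k\|,\qquad w_k=\|b_k\|^2/r_k^2.$$

Near $x_*$, the number $r_k$ is comparable to $\|x_k-x_*\|$. We may assume that the algorithm does not stop.

**Lemma 3.1.** *If $x_{k-1}$ is sufficiently close to $x_*$ and $\delta_{k-1}\ge\lambda_1/2$, then $r_k=O(r_{k-1})$, $\delta_k\in[\lambda_1/2,2\lambda_2]$, and*

$$\begin{aligned}a_{k+1}&=\frac{\Delta w_{k-1}+O(r_{k-1}^2)}{\delta_k}\,a_k+O(r_k^2),\\ b_{k+1}&=-\frac{\Delta(1-w_{k-1})+O(r_{k-1}^2)}{\delta_k}\,b_k+O(r_k^2).\end{aligned}\tag{3.1}$$

*For rule E with $n=2$, we also have*

$$\begin{aligned}|a_{k+1}|&=O\big((w_{k-1}+r_{k-1}^2)|a_k|+r_k|b_k|\big),\\ |b_{k+1}|&=O\big((1-w_{k-1}+r_{k-1}^2)|b_k|+r_k|a_k|\big).\end{aligned}\tag{3.2}$$

**Proof.** Clearly $\|s_{k-1}\|$ and $r_k$ are $O(r_{k-1})$. Let $v$ be a unit vector parallel to $s_{k-1}$, and hence to $g_{k-1}$. Let $T=\nabla^3f(x_*)$. By (2.2), $\delta_k^{\rm BB}=v^THv+O(r_{k-1})$ and

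$$\begin{aligned}\delta_k^{\rm M}&=v^T\nabla^2f(x_k)v+O(r_{k-1}^2),\\ \delta_k^{\rm E}&=\delta_k^{\rm M}-\frac{g_k^Tv}{2\delta_k^{\rm BB}}\big(T[v,v,v]+O(r_{k-1})\big).\end{aligned}\tag{3.3}$$

Both rules therefore give $\delta_k=\lambda_1+\Delta w_{k-1}+O(r_k+r_{k-1}^2)$. Substitution in $g_{k+1}=(I-H/\delta_k)g_k+O(r_k^2)$ proves (3.1).

For (3.2), use eigenvector coordinates and write $g_{k+1}=(I-\bar H/\delta_k)g_k$, where

$$\bar H=\int_0^1\nabla^2f(x_k+ts_k)\,dt=\nabla^2f(x_k)+\tfrac12T[s_k]+O(r_k^2).$$

Then $\bar H_{12}=O(r_k)$ and

$$\bar H_{11}=\partial_1^2f(x_k)-\frac{T_{111}a_k}{2\delta_k}+O(|b_k|+r_k^2).$$

Up to sign, $v$ is within $O(\sqrt{w_{k-1}})$ of the first coordinate vector. Also $\delta_k-\delta_k^{\rm BB}=O(r_{k-1})$. Hence (3.3) gives

$$\delta_k^{\rm E}=\partial_1^2f(x_k)-\frac{T_{111}a_k}{2\delta_k}+O\big(w_{k-1}+r_k\sqrt{w_{k-1}}+r_{k-1}^2\big).$$

It follows that $\delta_k-\bar H_{11}=O(w_{k-1}+r_{k-1}^2+|b_k|)$, which proves the first estimate in (3.2). The second is symmetric. □

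We now pass to logarithms. Put

$$A_k=-\log\|a_k\|,\qquad B_k=-\log\|b_k\|,$$

$$N_k=\min\{A_k,B_k\},\qquad m_k=B_k-A_k,\qquad \ell_k=\min\{|m_k|,N_k\}.$$

One of $A_k$, $B_k$ may be $+\infty$. Let $D_k=A_{k+1}$ if $m_k\ge0$, and $D_k=B_{k+1}$ otherwise. Thus $D_k$ describes the larger component of $g_k$ one step later.

We write $X\gtrsim Y$ if $X\ge Y-K$ for a constant $K$ depending only on $f$. We write $X\approx Y$ if both $X\gtrsim Y$ and $Y\gtrsim X$.

**Lemma 3.2.** *There is a constant $K_1$ such that the following hold in the setting of Lemma 3.1.*

(a) *$A_{k+1}\gtrsim\min\{A_k,2N_k\}$ and $B_{k+1}\gtrsim\min\{B_k,2N_k\}$. This part needs only that $x_k$ is near $x_*$ and $\delta_k\ge\lambda_1/2$.*

(b) *If $m_{k-1}\ge0$, then $A_{k+1}\gtrsim\min\{A_k+2\ell_{k-1},2N_k\}$.*

(c) *If $m_{k-1}\ge0$ and $m_k\le N_k-K_1$, then $B_{k+1}\approx B_k$.*

(d) *For rule E with $n=2$, if $m_{k-1}\ge0$ and $m_k\ge0$, then $A_{k+1}\gtrsim A_k+2\ell_{k-1}$.*

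*The mirror statements* (b′), (c′), (d′), *obtained by exchanging $A$ with $B$ and $m$ with $-m$, also hold.*

**Proof.** Part (a) follows from $g_{k+1}=(I-H/\delta_k)g_k+O(r_k^2)$. If $m_{k-1}\ge0$, then $w_{k-1}+r_{k-1}^2\le3\exp(-2\ell_{k-1})$, so (3.1) gives (b).

In (c), the coefficient of $b_k$ in (3.1) lies between two negative constants. Moreover $r_k^2\le2\exp(-K_1)\|b_k\|$, so the remainder is negligible for large $K_1$.

In (d), estimate (3.2) gives $A_{k+1}\gtrsim A_k+\min\{2\ell_{k-1},B_k\}$, while (a) gives $B_k\gtrsim N_{k-1}+\ell_{k-1}\ge2\ell_{k-1}$. □

The next two lemmas start from an iterate $x_j$ near $x_*$ with $\delta_j\ge\lambda_1/2$ and $\ell_j$ large. By Lemma 3.1, the next six iterates are also near $x_*$. In both proofs we shift indices so that $j=0$, and we assume by symmetry that $m_0>0$. We abbreviate

$$A=A_1=D_0,\qquad B=B_1,\qquad m=B-A.$$

By (a), $A\gtrsim\ell_0$ and $B\gtrsim2\ell_0$. We fix a constant $K_2$ that exceeds $K_1$ by more than the total error in the boundedly many applications of Lemma 3.2 below.

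**Lemma 3.3.** *Let $V_k=\max\{\ell_k,\,2^{1/3}\min(\ell_k,D_k/2)\}$. For either rule, if $\ell_j$ is sufficiently large, then $V_{j+i}\gtrsim2^{i/3}V_j$ for some $i\in\{1,2,3\}$.*

**Proof.** If $V_0=\ell_0$, put $\ell=\ell_0$. Otherwise put $\ell=\min\{\ell_0,A/2\}$, so that $V_0=2^{1/3}\ell$. Let $\ell^*=\min\{A,2\ell\}$. Then $\ell^*\gtrsim\ell$ in the first alternative and $\ell^*=2\ell$ in the second. In both, $\ell^*\gtrsim V_0$.

*Case I: $m<0$.* Parts (c) and (b) give $B_2\approx B$ and $A_2\gtrsim\min\{A+2\ell,2B\}\gtrsim B+2\ell$. Hence $V_2\ge\ell_2\gtrsim2\ell\ge2^{2/3}V_0$.

*Case II: $m\ge\ell^*-K_2$.* Here $\ell_1\gtrsim\ell^*$, and (b) gives $D_1=A_2\gtrsim A+\ell^*\ge2\ell^*$. Hence $V_1\gtrsim2^{1/3}\ell^*\gtrsim2^{1/3}V_0$.

*Case III: $0\le m<\ell^*-K_2$.* Now $\ell_1=m$, $B_2\approx B$ and $A_2\gtrsim B+\ell^*-m$. Thus $m_2<0$ and $\ell_2\gtrsim\ell^*-m$. A second use of (c) and (b) gives

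$$B_3\approx B,\qquad A_3\gtrsim B+\min\{\ell^*+m,B\}\gtrsim B+2\ell,$$

because $\ell^*+m=\min\{B,2\ell+m\}$. Hence $\ell_3\gtrsim2\ell$. Finally, (b′) gives

$$D_3=B_4\gtrsim\min\{B+2\ell^*-2m,\,2B\}\ge2\ell^*.$$

In either alternative, $V_3\gtrsim2V_0$. □

Part (d) allows faster growth. To capture it, we put $\omega=2^{1/5}$ and

$$W(\ell,S)=\ell\,\omega^{\min\{S/\ell,\,7\}}\qquad(\ell,S>0).$$

This function is Lipschitz and positively homogeneous. It is nondecreasing in both arguments, since $7\log\omega<1$.

**Lemma 3.4.** *Let $S_k=D_k+4\ell_k$ and $V_k=W(\ell_k,S_k)$. For rule E with $n=2$, if $\ell_j$ is sufficiently large, then $V_{j+i}\gtrsim2^{2i/5}V_j$ for some $i\in\{1,2,3,5\}$.*

**Proof.** We measure all logarithms in units of $\ell_0$. Thus $\ell_0=1$, while $K_1$, $K_2$ and the errors hidden in $\gtrsim$ become arbitrarily small.

Let $U$ be the point of $[1,3]$ nearest to $A$. Then $A\gtrsim U$, $B\gtrsim2$ and $V_0\le W(1,U+4)=\omega^{U+4}$. Each of the following conditions implies the assertion:

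- (T1) $\ell_1\gtrsim(U+4)/5$ and $S_1\gtrsim7(U+4)/5$.
- (T2) $\ell_2\gtrsim2$ and $S_2\gtrsim2U+6$.
- (T3) $U\le2$, $\ell_3\gtrsim2$ and $S_3\gtrsim2U+10$.
- (T4) $U\ge2$, $\ell_3\gtrsim(U+4)/3$ and $S_3\gtrsim7(U+4)/3$.
- (T5) $\ell_5\gtrsim4$ and $S_5\gtrsim4U+16$.

For (T2), (T3) and (T5), substitute in $W$ and use $\omega^5=2$. For (T1), put $L=(U+4)/5\ge1$; then $V_0\le W(L,5L)=L\omega^5$ and $V_1\gtrsim L\omega^7$. For (T4), put $L'=(U+4)/6\ge1$; then $V_0\le L'\omega^6$ and $V_3\gtrsim2L'\omega^7$.

*Case I: $m\ge L-K_2$.* Since $L\le U$, we have $\ell_1\gtrsim L$. Part (d) gives $D_1\gtrsim U+2\ge3L$, so (T1) holds.

In the remaining cases $m\le N_1-K_1$, so $B_2\approx B$ by (c).

*Case II: $0\le m<L-K_2$.* Here $\ell_1=m<7/5$. Part (d) gives $A_2\gtrsim A+2$, so $m_2<0$ and $\ell_2\gtrsim2-m$. Parts (c) and (b) then give $B_3\approx B$, $m_3<0$ and

$$\ell_3\gtrsim\min\{2+m,B\}.$$

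By (d′), $D_3=B_4\gtrsim B+2\ell_2\gtrsim A+4-m$.

Suppose that $A\le2$ or $-m_3\ge N_3-K_2$. Then $\ell_3\gtrsim B$ and $S_3\gtrsim2A+3B+4$. If $U\le2$, this gives (T3). If $U\ge2$, then $B\ge A\ge U$, and it gives (T4).

We may thus assume that $A>2$ and $-m_3<N_3-K_2$, so that $\ell_3=-m_3\gtrsim2+m$. If $\ell_3\ge5/2$, then

$$S_3\gtrsim(A+4-m)+(2+m)+\tfrac{15}2\ge\tfrac73(U+4),$$

and (T4) holds. Otherwise $m\lesssim1/2$. Put

$$\alpha=A_3,\qquad \mu=2\ell_2-\ell_3.\tag{3.4}$$

Then $\alpha\approx A+m+\ell_3$ and $\mu\gtrsim4-2m-\ell_3$. Consequently

$$5\alpha+2\mu\gtrsim5A+m+3\ell_3+8,\qquad \alpha+6\mu+8\ell_3\gtrsim A+30-8m.$$

We conclude that

$$\begin{gathered}\mu\gtrsim\tfrac12,\qquad \alpha\gtrsim4,\qquad \mu+2\ell_3\gtrsim4,\\ 5\alpha+2\mu\gtrsim5A+14,\qquad \alpha+6\mu+8\ell_3\gtrsim28.\end{gathered}\tag{3.5}$$

We complete this subcase after Case III.

*Case III: $m<0$.* Now $A>B\gtrsim2$. Part (b) gives $A_2\gtrsim\min\{A+2,2B\}$, so $m_2<0$ and $\ell_2\gtrsim2$. By (d′),

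$$D_2=B_3\gtrsim\min\{2A-B,3B\}.$$

If $A+2\ge2B$ or $-m_2\ge N_2-K_2$, then $\ell_2\gtrsim B$. In that event $S_2\gtrsim\min\{2A+3B,7B\}\gtrsim2U+6$, and (T2) holds.

We may thus assume that $A+2<2B$ and $-m_2<N_2-K_2$. We may also assume that $S_2<2U+6$, since otherwise (T2) holds. With the notation (3.4), part (c′) gives $\alpha\approx A_2\gtrsim A+2$. Moreover,

$$B\lesssim B_3=S_2-4\ell_2\lesssim2U-2\lesssim A+1.$$

Hence $1\lesssim-m_3\lesssim\ell_2$, and $\ell_3=-m_3\le N_3-K_1$ by the choice of $K_2$. It follows that $\mu\gtrsim2$. Since $6\mu+8\ell_3=12\ell_2+2\ell_3$, the inequalities (3.5) hold again.

*Completion of Cases II and III.* In both outstanding subcases we have (3.5), together with

$$A\gtrsim2,\qquad m_2<0,\qquad 0<\ell_3=-m_3\le N_3-K_1.$$

Parts (c′) and (d′) give $A_4\approx\alpha$ and $B_4\gtrsim B_3+2\ell_2=\alpha+\mu$. By (a), $\mu\le2\ell_2\lesssim\alpha$. Therefore $m_4>0$ and $\ell_4\gtrsim\mu$.

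Next, (c′) and (b′) give $A_5\approx\alpha$ and $B_5\gtrsim\alpha+\min\{\mu+2\ell_3,\alpha\}$. Thus $m_5>0$ and

$$\ell_5\gtrsim\min\{\mu+2\ell_3,\alpha\}\gtrsim4.$$

Finally, (d) gives $D_5\gtrsim\alpha+2\mu$. By (3.5), $S_5\gtrsim\min\{28,\,5A+14\}\gtrsim4U+16$, which is (T5). □

We can now prove the main result.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Put $\varrho=2^{2/5}$ for rule E with $n=2$, and $\varrho=2^{1/3}$ in the other cases.*

(i) *For every $\tau>0$ there is a neighborhood $\mathcal N$ of $x_*$ with the following property. If $x_0\in\mathcal N$, $\delta_0\ge\lambda_1/2$ and $|m_0|\ge\tau$, then Algorithm 2.1 either stops at $x_*$, or converges to $x_*$ with*

$$\|g_k\|\le\exp(-C\varrho^k)\quad\text{for some }C>0\text{ and all large }k.\tag{3.6}$$

(ii) *Every infinite sequence generated by Algorithm 2.1 that converges to $x_*$ either satisfies (3.6), or tends to the balanced zigzag in the sense that*

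$$\frac{\|a_k\|}{\|b_k\|}\to1,\qquad\frac{\|g_{k+1}\|}{\|g_k\|}\to\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}.$$

**Proof.** *Step I. One large value of $\ell_j$ suffices.* Take $V_k$ from Lemma 3.3 or Lemma 3.4, as appropriate. In both cases $\ell_k\le V_k\le3\ell_k$. Let $K$ be the additive constant in that lemma, and put $K'=K/(\varrho-1)$. The lemma gives

$$V_{j+i}-K'\ge\varrho^i(V_j-K')\quad\text{for some }1\le i\le5.$$

Hence there is a constant $\bar\ell$ such that, once $\ell_j\ge\bar\ell$, the lemma can be applied indefinitely. This yields $N_k\ge\ell_k\ge\varrho^{k-j}$ along a sequence of indices with gaps at most five. Since $N_{k+1}\gtrsim N_k$, the iterates stay near $x_*$ and (3.6) follows.

*Step II. Such a value is reached.* While $|m_{k-1}|,|m_k|\le\bar\ell$, Eq. (3.1) gives

$$m_{k+1}=m_k-2m_{k-1}+O(r_{k-1}).$$

The quantity $\nu_k=(m_{k+1}^2-m_km_{k+1}+2m_k^2)^{1/2}$ is a norm of the pair $(m_k,m_{k+1})$. The unperturbed recurrence multiplies it by $\sqrt2$, and $\nu_0\ge|m_0|\ge\tau$.

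Choose $J$ with $1.4^J\tau>2\bar\ell$. By Lemma 3.1, $r_0,\dots,r_{J+1}$ are arbitrarily small when $\mathcal N$ is small. If $|m_k|\le\bar\ell$ for all $k\le J+1$, then $2\bar\ell\ge\nu_J\ge1.4^J\tau$, a contradiction. So $\ell_j\ge\bar\ell$ for some $j\le J+1$, and (i) is proved.

*Step III. The alternative.* If $x_k\to x_*$, then (2.2) shows that $\delta_k\ge\lambda_1/2$ for large $k$. Unless $m_k\to0$, part (i) applies from a sufficiently late iterate. If $m_k\to0$, then $\delta_k\to(\lambda_1+\lambda_2)/2$, and (3.1) gives the stated ratio. □

The density of the set $\{|m_0|<\tau\}$ at $x_*$ tends to zero with $\tau$. Hence the starting points covered by (i) have density one at $x_*$.

## 4. Worst-case examples

This section treats three cubic polynomials in $x=(\xi,\eta)$, each with local minimizer $x_*=0$. We regard $a_k$ and $b_k$ as scalars. The relation $X\sim Y$ means that $X/Y\to1$ as the current iterate tends to $0$, uniformly over the stated parameter range.

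We begin with rule M. On a cubic, $\delta_k^{\rm M}$ is the exact curvature at $x_k$ along $s_{k-1}$. The next theorem therefore also shows that computing this curvature exactly would not improve the bound.

**Theorem 4.1.** *For $f=\frac12\xi^2+\frac13\xi^3+50\eta^2+\frac{10}3\eta^3$, there are starting points arbitrarily near $0$, with $\delta_0$ near $100$, from which rule M converges with R-order exactly $2^{1/3}$.*

**Proof.** Put $\Delta_k=99+20\eta_k-2\xi_k$. For $k\ge1$ we have $\delta_k=1+2\xi_k+w_{k-1}\Delta_k$ and

$$\xi_{k+1}=\frac{\xi_k}{\delta_k}(w_{k-1}\Delta_k+\xi_k),\qquad \eta_{k+1}=\frac{\eta_k}{\delta_k}\big(-(1-w_{k-1})\Delta_k+10\eta_k\big).\tag{4.1}$$

Let $(\gamma_1,\sigma_1)=(99,1)$ and $(\gamma_2,\sigma_2)=(-0.99,10^{-3})$, and put

$$\chi_i(t)=\sigma_i|\gamma_i|^{-3}(1+\gamma_it^2),\qquad I=[0.1,0.2].$$

Write $(p,q)=(a,b)$ if $i=1$, and $(p,q)=(b,a)$ if $i=2$. Call an index $j$ *of type $i$* if

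$$t=|q_j/p_j|\in I,\qquad |p_{j+1}|\sim|\gamma_{3-i}\,p_j|,\qquad |q_{j+1}|\sim\chi_{3-i}(t)\,p_{j+1}^2.$$

For such an index, put $h=\gamma_i/(1+(1+\gamma_i)t^2)$. Then (4.1) gives

$$p_{j+2}\sim ht^2p_{j+1},\quad q_{j+2}\sim-hq_{j+1},\quad p_{j+3}\sim\sigma_ip_{j+2}^2,\quad q_{j+3}\sim-\gamma_iq_{j+2}.$$

Hence $t'=|p_{j+3}/q_{j+3}|\sim F_i(t)$, where

$$F_1(t)=\frac{970.299\,t^4}{(1-0.99t^2)(1+100t^2)},\qquad F_2(t)=\frac{970.299\,t^4}{(1+99t^2)(1+0.01t^2)}.$$

If $t'\in I$, then $1+\gamma_it'^2>0.9$, and one more step gives

$$p_{j+4}\sim\sigma_i\gamma_i(1+\gamma_it'^2)\,q_{j+2}^2,\qquad q_{j+4}\sim\gamma_i^2q_{j+2}.$$

So $j+3$ is of type $3-i$. This last conclusion uses only the orders of magnitude of $p_{j+1}$ and $q_{j+1}$, so relative errors do not accumulate. Moreover, $N_{j+3}=2N_j+O(1)$.

Fix a small $\epsilon>0$. For $t\in I$, choose $x_0$ with $g_0=(\epsilon,t\epsilon)$, and choose $\delta_0$ so that $100\eta_1=\chi_2(t)(0.99\epsilon)^2$. These data are continuous in $t$. Also $\delta_0\sim100$, and the index $0$ is of type 1.

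Both functions satisfy $F_i(0.1)<0.05$ and $F_i(0.2)>0.3$. By the intermediate value theorem, there is a closed subinterval of $I$ on which $t'$ ranges exactly over $I$. Repeating this argument gives nested closed intervals. For a parameter in their intersection, every index $3\nu$ has a type. Thus $N_k$ is comparable to $2^{k/3}$. □

**Theorem 4.2.** *Let $f=\frac12\xi^2+\frac32\eta^2+\xi^2\eta+\xi\eta^2$ and $\delta_0=3$. If $x_0$ is sufficiently near $0$ and $|a_0|^{1.3}<|b_0|<|a_0|^{1.2}$, then rule E converges with R-order exactly $2^{2/5}$.*

**Proof.** We omit the index $k$ on the right-hand sides. Expanding the gradient and using $\xi+\eta=a+b/3+O(r^2)$, we obtain

$$\begin{aligned}a_{k+1}&=\frac{\delta-1-2\eta}{\delta}a+\frac{2-2\delta}{\delta^2}ab+\frac{3-2\delta}{3\delta^2}b^2+O(r^2|b|),\\ b_{k+1}&=\frac{\delta-3-2\xi}{\delta}b+\frac{6-2\delta}{3\delta^2}ab+\frac{1-2\delta}{\delta^2}a^2+O(r^2|a|).\end{aligned}\tag{4.2}$$

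For a step $s=(s_1,s_2)$ we have $\theta=3s_1s_2(s_1+s_2)$. Since $\delta_k^{\rm M}$ is the exact curvature, it follows for $k\ge1$ that

$$\begin{aligned}\delta_k-1-2\eta_k&=2w_{k-1}+O\big(r_k\sqrt{w_{k-1}}\big),\\ \delta_k-3-2\xi_k&=-2(1-w_{k-1})+O\big(r_k\sqrt{1-w_{k-1}}\big).\end{aligned}\tag{4.3}$$

Put $(P,Q)=(A_0,B_0)$, and suppose only that $1.1\le Q/P\le1.4$. The first row below follows from $\delta_0=3$. Each later row follows from the preceding ones by (4.2) and (4.3).

| $k$ | $\delta_{k-1}\sim$ | $a_k\sim$ | $b_k\sim$ | $(A_k,B_k)$ up to $O(1)$ |
|---|---|---|---|---|
| 1 | 3 | $\frac23a_0$ | $-\frac59a_0^2$ | $(P,2P)$ |
| 2 | 1 | $2w_0a_1$ | $-2b_1-a_1^2\sim\frac23a_0^2$ | $(2Q-P,2P)$ |
| 3 | 1 | $2w_1a_2$ | $-2b_2$ | $(2Q+P,2P)$ |
| 4 | 1 | $\frac13b_3^2$ | $-2b_3$ | $(4P,2P)$ |
| 5 | 3 | $\frac23a_4-\frac19b_4^2\sim-\frac29b_3^2$ | $-\frac23(1-w_3)b_4$ | $(4P,4Q)$ |
| 6 | 3 | $\frac23a_5$ | $-\frac59a_5^2$ | $(4P,8P)$ |

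In row 3, the product $a_2b_2$ has the same order as $w_1a_2$, but its coefficient in (4.2) tends to zero. All other omitted terms are of smaller order, because $P<Q<3P/2$.

Row 6 has the form of row 1. The table therefore repeats with $(P,Q)$ replaced by $(4P,4Q)+O(1)$. The total change in $Q/P$ over all repetitions is $O(1/A_0)$, so this ratio stays in $[1.1,1.4]$. Thus $N_k$ is comparable to $4^{k/5}$. □

Finally, we show that the safeguard can discard the function values at every iteration, at the cost of a lower order.

**Theorem 4.3.** *Let $f=\frac12\xi^2+\frac16\xi^3+\frac32\eta^2$ and $\delta_0=2$. Let $\xi_0>0$ be sufficiently small and $\xi_0^{2.1}<|\eta_0|<\xi_0^{1.9}$. Then, for any weights $\rho_k$, iteration (1.2) with the safeguarded quotient $\tilde\delta_k$ has $\theta_k<0$ for all $k$, and it converges with R-order at most $5/4$.*

**Proof.** *Step I. The function value term is never used.* Here $\theta_{k-1}=\frac12(\xi_k-\xi_{k-1})^3$, and $0<\xi_1<\xi_0$. Suppose that $0<\xi_k<\xi_{k-1}$, and put $\Delta_k=2-(\xi_k+\xi_{k-1})/2$. Then $\tilde\delta_k=3-(1-w_{k-1})\Delta_k\in[1,3]$ and

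$$\xi_{k+1}=\frac{\xi_k}{\tilde\delta_k}\Big(w_{k-1}\Delta_k+\frac{\xi_{k-1}}2\Big),\qquad \eta_{k+1}=-\frac{\eta_k}{\tilde\delta_k}(1-w_{k-1})\Delta_k.$$

So $\xi_{k+1}>0$, and $\xi_{k+1}<\xi_k$ because $a_k>0$. By induction, every $\theta_k$ is negative. No cancellation occurs in these formulas, and therefore

$$\begin{aligned}A_{k+1}&=A_k+\min\{2\max(m_{k-1},0),\,A_{k-1}\}+O(1),\\ B_{k+1}&=B_k+2\max(-m_{k-1},0)+O(1).\end{aligned}\tag{4.4}$$

Let $K_0$ bound these errors and $|A_1-A_0|$.

*Step II. The recurrence without errors.* Call $j$ a *return* if

$$|A_{j+1}-A_j|\le K_0,\qquad B_j\ge\tfrac32A_j,\qquad c:=B_{j+1}/A_j-2\in[-\tfrac14,\tfrac15].$$

The index $0$ is a return. Dropping the errors and dividing by $A_j$, we obtain the following values of $(A_{j+k},B_{j+k})$. Here $R=\min\{36-28d,\,30+48d\}$.

| $k$ | $0\le c\le1/5$ | $c=-d$, $0\le d\le1/6$ |
|---|---|---|
| 1 | $(1,2+c)$ | $(1,2-d)$ |
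| 2 | $(2,2+c)$ | $(2,2-d)$ |
| 3 | $(3,2+c)$ | $(3,2-d)$ |
| 4 | $(3+2c,2+c)$ | $(3,2+d)$ |
| 5 | $(3+2c,4-c)$ | $(3,4+3d)$ |
| 6 | $(3+2c,6+c)$ | $(3,6+d)$ |
| 7 | $(5-4c,6+c)$ | $(5+6d,6+d)$ |
| 8 | $(8-2c,6+c)$ | $(8+6d,6+d)$ |
| 9 | $(10+8c,6+c)$ | $(10-4d,6+d)$ |
| 10 | $(10+8c,10-5c)$ | $(10-4d,10+11d)$ |
| 11 | $(10+8c,18+9c)$ | $(10-4d,18+d)$ |
| 12 | $(10+8c,18+35c)$ | $(10+26d,18+d)$ |
| 13 | | $(20+22d,18+d)$ |
| 14 | | $(R,18+d)$ |
| 15 | | $(R,22+43d)$ |
| 16 | | $(R,2R-14+41d)$ |
| 17 | | $(R,4R-58-45d)$ |

Rows 1–6 of the last column remain valid for $d\le1/4$. There are thus three kinds of passage to a later return, with new parameter $c'$.

- For $0\le c\le1/5$, eleven steps multiply $A$ by $10+8c\le11.6<(5/4)^{11}$, and $c'=(19c-2)/(10+8c)\in[-0.2,0.16]$.
- For $0\le d\le1/6$, sixteen steps multiply $A$ by $R<34<(5/4)^{16}$, and $c'=2-(58+45d)/R\in[-0.1,0.18]$.
- For $1/6\le d\le1/4$, five steps multiply $A$ by $3<(5/4)^5$, and $c'=d/3$.

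*Step III. Restoring the errors.* If $0\le c\le1/100$, then $c'<-0.17$, and we join the eleven steps to the five that follow. If $d\ge1/6$, we join the five steps to the eleven that follow. Every passage then has at most sixteen steps. It ends at an index $j'$ where

$$m_{j'-1}<0,\qquad B_{j'}>\tfrac32A_{j'},\qquad -\tfrac14<c'<\tfrac15,$$

with margins that are uniform in $c$ after division by $A_j$.

The recurrence without errors is Lipschitz, so the true logarithms differ from the tabulated ones by $O(1)$ during a passage. For large $A_j$, these strict inequalities and the strict growth bounds therefore persist. Since $m_{j'-1}<0$, Eq. (4.4) gives $|A_{j'+1}-A_{j'}|\le K_0$, so $j'$ is a return of the true sequence.

By induction, $N_k\to\infty$ and $N_k\le A_k=O((5/4)^k)$. □

From these same starting points, Theorem 3.1 gives finite termination or order at least $2^{1/3}$ for rule M, and finite termination or order at least $2^{2/5}$ for rule E.

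## 5. Conclusions and future research

Under Assumptions 1 and 2, and outside the balanced zigzag, the worst-case R-order of the modified spectral quotient is exactly $2^{1/3}$. In two variables the weight (2.3) raises it to exactly $2^{2/5}$ with the same data. Truncating the function value term at zero loses both guarantees, whereas a bound relative to $\delta_k^{\rm BB}$ preserves them.

These results are local and concern unit steps without the conjugate term. We have not tested the new weight numerically, and we do not claim that it is optimal among all two-point rules. It remains to determine whether some such rule guarantees the quadratic-case order $\sqrt2$ on smooth functions of two variables, and how the conjugate term of [12] affects the order.
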